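# Additive Neural Networks Without Loss: The Precision of the Activations Is Asymptotically Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy efficient neural networks usually replace the product in a neuron by a cheaper operation, or shorten its operands, and give up some accuracy in return. In this paper, we show that for wide layers this sacrifice buys at most a constant factor. Every $n\times n$ layer with arbitrary real weights and $k$-bit inputs, $k\le n^{1/120}$, is computed exactly by an additive neural network of size $O(n^2)$ that uses only the ef-operator and no multiplications. Thus a multiplication costs a constant number of additions, independent of $k$, although an isolated neuron needs $\Omega(k)$ per weight. We also determine the Boolean complexity of a layer with $b$-bit weights, when in addition $k\le n^{1/\log\log n}$. It is $\Theta(b)$ gates per weight if the weights are stored together with precomputed checksums, and $\Theta(b/\log n)$ if they are hard-wired and $b\le n$. No substitute for the product that distinguishes the $2^b$ weight values does better. The constructions are explicit, but the savings appear only at very large widths.

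## 1. Introduction

Most of the arithmetic in a neural network is spent on products of weights and activations. With $b$-bit weights and $k$-bit activations, a schoolbook multiplier has on the order of $bk$ gates, an adder has on the order of $b+k$, and a product of two bits needs one. This gap motivates networks with binary weights [2], with binary activations [3], and with additive substitutes for the product [1, 4].

Afrasiyabi et al. [1] proposed the *additive neural network*, in which the product is replaced by the sign-and-add *ef-operator*. They proved universal approximation in $L^1$ and measured a small loss of accuracy against classical networks of the same topology. Their neurons retain one multiplication each, and they warn that removing it may restrict the functions that can be represented. Two questions remain. Can a classical network be made free of multiplications with no loss and at comparable size? How much cheaper than a classical layer can any modified layer be?

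In this paper, we answer both questions, up to constant factors, for wide dense layers. The answers do not depend on $k$.

| Model | Bit-plane method, per weight | Optimal cost per weight |
|---|---|---|
| Additive network, real weights | $O(k)$ connections | $\Theta(1)$ |
| Boolean circuit, stored weights | $O(bk)$ gates | $\Theta(b)$ |
| Boolean circuit, hard-wired weights | $O(bk/\log n)$ gates | $\Theta(b/\log n)$ |

In particular, an exact multiply–accumulate costs the same order of gates as reading its weight. For binary weights even the $k$-bit adders disappear, and a layer with long activations is as cheap, up to a constant, as a fully binarized one.

The saving comes from treating the neurons of a layer jointly. The $k$ bit planes of the input form a thin matrix. A rectangular matrix multiplication identity replaces them by single inputs of only polylogarithmic length in $k$, while increasing the number of weights by a factor $1+o(1)$. We split these shorter inputs into bit planes and repeat. The losses form a convergent product, so we reach one-bit inputs with only a constant factor more weights.

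Section 2 reviews earlier work. Section 3 defines the models and a convenient form of the ef-operator. Section 4 proves the main theorem and the matching lower bounds. Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. Related Work

Courbariaux et al. [2] and Rastegari et al. [3] restrict weights, and in [3] also activations, to one bit. Chen et al. [4] replace the product by an absolute difference. Like the ef-operator, these methods change the function computed by a layer. Zhou et al. [5] evaluate a quantized layer exactly with $bk$ binary products per weight, and this count is also used as a measure of inference cost [6].

Harvey and van der Hoeven [7] multiply $b$-bit integers in $O(b\log b)$ bit operations, and a recent preprint [8] slightly lowers the power of the logarithm on Turing machines. For integer matrices, Harvey and van der Hoeven [9] share transforms between entries and shorten the operands recursively. Each level loses a constant factor, which leaves an overhead of the form $2^{O(\log^* b)}$. We use the same idea of recursive shortening. Our losses have a bounded product, and our cost does not grow even linearly with the length of the activations.

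Lupanov [10] and Pippenger [11] save a logarithmic factor in the number of additions when the matrix is fixed. The additions still act on full words. We use the variant of Liberty and Zucker [12] for hard-wired weights, after the activations have been reduced to single bits. Williams [18] saves logarithmic factors by random access to large tables, which is a different model from ours.

Brockett and Dobkin [13] showed that very thin matrix products need only $n^2+o(n^2)$ multiplications. Coppersmith [15], using an identity of Schönhage [14], reached $n^{2+o(1)}$ operations for a polynomial number of columns. Applied to bit planes, as in Alman and Yu [17], his fastest algorithm gives $b(\log n)^{O(1)}$ bit operations per weight. Alman and Vassilevska Williams [16] recently exploited the sparsity of the tensor powers of Schönhage's identity to compute selected entries of thin products.

Our Lemma 4.2 is a transposed form of the construction in [14–16], and we claim no novelty for that identity. The new step is to compose it with itself through binary expansions, controlling both the number and the length of the transformed weights. To our knowledge, none of the three optimal upper bounds above was known for growing $k$.

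## 3. The ef-Operator and the Cost of a Layer

Logarithms are to base 2 unless indicated, and $B_k=\{0,\dots,2^k-1\}$. We work with unsigned integers. Signed formats differ by constant offsets, which change $W\mathbf x$ only by a bias and a multiple of $\sum_jx_j$.

With $\operatorname{sign}(0)=0$, the ef-operator of [1] is

$$\mathbf h\diamond\mathbf v=\sum_j\big(\operatorname{sign}(h_j)v_j+\operatorname{sign}(v_j)h_j\big).$$

An *additive network* is a layered network whose neurons compute $f(a(\mathbf h\diamond\mathbf v)+c)$, where $\mathbf h$ is the preceding layer and $f$ is the identity or ReLU. A zero weight is an absent connection. The *size* is the total number of inputs, neurons and connections. The network is *multiplication-free* if every scaling coefficient $a$ equals 1.

A *sign program* is a sequence of nodes, each computing

$$c+\sum_j\big(\epsilon_jh_j+w_j\operatorname{sign}(h_j)\big),\qquad \epsilon_j\in\{0,\pm1\},\quad w_j,c\in\mathbb R,$$

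from inputs and earlier nodes $h_j$. Its size counts inputs, nodes and terms. A program of size $z$ can be made layered, with size $O(z^2)$, by giving each node its own layer and copying earlier values forward. The next lemma adapts the cancellation used in [1].

**Lemma 3.1.** *A layered sign program of size $z$ is computed by a multiplication-free additive network with identity activation, twice as many layers, and size $O(z)$.*

*Proof.* For each value $h$ in a layer, create three neurons computing $h\diamond1=h+\operatorname{sign}(h)$. They have the same sign as $h$. To realize a term $\epsilon h+w\operatorname{sign}(h)$, connect them to the target with weights $v_1>0$, $v_2<0$ and $v_3=\epsilon$, where $v_1+v_2=w-2\epsilon$. Their contribution is

$$\epsilon\,(h+\operatorname{sign}(h))+(v_1+v_2+\epsilon)\operatorname{sign}(h)=\epsilon h+w\operatorname{sign}(h).\qquad\blacksquare$$

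Sign programs simulate Boolean circuits with constant overhead, since the NAND of two bits is $\operatorname{sign}(2-u-v)$. The indicator of $y\ge0$ is $\operatorname{sign}(1+\operatorname{sign}(y))$. Hence a program of size $O(k)$ can test, for $r=k-1,\dots,0$, whether $y\ge2^r$, and subtract $2^r$ if so. This produces the binary digits of

$$\mathrm{ReLU}_k(y)=\min\{2^k-1,\max\{0,\lfloor y\rfloor\}\}.$$

Boolean circuits have arbitrary gates of fan-in two and free constants, and their output bits are distinct gates. A circuit has *stored weights* if one circuit serves all matrices $W$, receiving $\mathbf x$ and a bit string $E(W)$ prepared in advance. It has *hard-wired weights* if it depends on $W$ and receives only $\mathbf x$.

We will use the fact that $s$ numbers of $b$ bits can be summed with $O(sb)$ gates. Indeed, level $r$ of a balanced tree has $O(s/2^r)$ adders of length $b+r$.

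## 4. Exact Additive Form of a Classical Layer

### 4.1 Main Theorem

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $n\ge4$, $b\ge1$ and $1\le k\le n^{1/120}$, and put*

$$b^*=b+\frac{\log k\cdot\log\log n}{\log n}.$$

1. *For every $W\in\mathbb R^{n\times n}$, a multiplication-free additive network of size at most $Cn^2$ computes $W\mathbf x$ exactly for all $\mathbf x\in B_k^n$.*
2. *A circuit with stored weights and at most $Cb^*n^2$ gates computes $W\mathbf x$ for all $W\in B_b^{n\times n}$ and $\mathbf x\in B_k^n$. The string $E(W)$ is a list of entries and sums of entries of $W$.*
3. *For every $W\in B_b^{n\times n}$, a circuit with hard-wired weights and at most $Cb^*n^2/\log n$ gates computes $W\mathbf x$ for all $\mathbf x\in B_k^n$.*

Note that $b^*\le2b$ if $k\le n^{1/\log\log n}$, and also if $b\ge\log\log n$.

The proof rests on three lemmas. A *checksum* $\alpha(W)$ is the sum of the entries of $W$ in a fixed nonempty set of positions, and $|\alpha|$ is the number of these positions.

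**Lemma 4.2.** *Let $m\ge1$ and $L\ge19m$ be integers, and put*

$$\rho=\frac{9m}{L-m}\le\frac12,\qquad N=\binom Lm3^{L-m}.$$

*Then $3^L\le N\le4^L$, and there is an identity*

$$WX=\sum_{\tau\in S}\alpha_\tau(W)\,\beta_\tau(X)\,\gamma_\tau\qquad(W\in\mathbb R^{N\times N},\ X\in\mathbb R^{N\times4^m}).\tag{1}$$

*Here $\alpha_\tau$ is a checksum, $\beta_\tau$ is a signed sum of at most $3^L$ entries of $X$, and $\gamma_\tau$ is a matrix with entries in $\{0,\pm1\}$. Moreover,*

$$N^2\le|S|\le(1+2\rho)N^2,\qquad \sum_{\tau\in S}\log|\alpha_\tau|\le4\rho N^2\log L.\tag{2}$$

*Proof.* The bounds on $N$ follow from $\binom Lm\ge(L/m)^m\ge3^m$ and the binomial theorem.

*The basic identity.* Call the elements of $U=\{0,1,2\}$ outer letters and those of $H=\{1,2\}^2$ inner letters. Let $\Lambda=U\sqcup H$, and let $e_\lambda$ be the unit vectors of $\mathbb Z^\Lambda$. For $i,j\in\{1,2\}$ put

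$$u_{ij}=v_{ij}=e_{(i,j)},\qquad u_{i0}=-u_{i1}-u_{i2},\qquad v_{0j}=-v_{1j}-v_{2j}.$$

All other $u_{ij},v_{ij}$ with $i,j\in U$ are zero. Then $\sum_ju_{ij}=0$ for every $i$, and $\sum_iv_{ij}=0$ for every $j$. For the ten symbols of $\mathcal A=U^2\sqcup\{*\}$ define

$$p_{ij}=e_j+u_{ij},\qquad q_{ij}=e_i+v_{ij},\qquad p_*=-q_*=e_0+e_1+e_2.$$

Each of these vectors has at most three nonzero entries, all $\pm1$. They satisfy Schönhage's identity

$$F_*:=\sum_{\omega\in\mathcal A}p_\omega\otimes q_\omega=\sum_{h\in H}e_h\otimes e_h.\tag{3}$$

Indeed, the terms $e_j\otimes e_i$ cancel against $p_*\otimes q_*$, the mixed terms vanish because of the zero sums, and $u_{ij}\otimes v_{ij}$ is nonzero only for $(i,j)\in H$.

*The tensor power.* Put $F_{ij}=p_{ij}\otimes q_{ij}$. For a word $\sigma\in\mathcal A^L$, let $F_\sigma,p_\sigma,q_\sigma$ be the tensor products over its letters. We regard $F_\sigma$ as a bilinear form on $\mathbb R^{\Lambda^L}$. Write $\tau\preceq\sigma$ if $\tau$ agrees with $\sigma$ wherever $\sigma$ has no star. Expanding each $F_*$ by its definition gives

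$$F_\sigma(X,Z)=\sum_{\tau\preceq\sigma}\langle p_\tau,X\rangle\langle q_\tau,Z\rangle.\tag{4}$$

Index the rows and columns of $W$ by pairs $(P,\mathbf i)$, where $P\subseteq\{1,\dots,L\}$ has $m$ elements and $\mathbf i\in U^{L-m}$. Index the columns of $X$ by $\mathbf h\in H^m$. Identify the position $((P,\mathbf i),\mathbf h)$ with the word that has $\mathbf h$ on $P$ and $\mathbf i$ elsewhere. In this way $N\times4^m$ matrices $X,Z$ become vectors in $\mathbb R^{\Lambda^L}$, supported on words with exactly $m$ inner letters.

Let $\sigma$ have stars on $P$ and the letters $(i_r,j_r)$, in order, elsewhere. By (3), $F_\sigma$ pairs only words that have equal inner letters on $P$. This uses up all $m$ inner letters of both words, so their remaining letters are outer. The outer–outer part of $F_{ij}$ is $e_j\otimes e_i$. Therefore

$$F_\sigma(X,Z)=\sum_{\mathbf h}X_{(P,\mathbf j),\mathbf h}\,Z_{(P,\mathbf i),\mathbf h}.\tag{5}$$

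Suppose first that $W$ is block diagonal with respect to $P$, and put $w_\sigma=W_{(P,\mathbf i),(P,\mathbf j)}$. With $\sigma$ ranging over the words with exactly $m$ stars, (4) and (5) give

$$\langle Z,WX\rangle=\sum_\sigma w_\sigma F_\sigma(X,Z)=\sum_\tau\Big(\sum_{\sigma\succeq\tau}w_\sigma\Big)\langle p_\tau,X\rangle\langle q_\tau,Z\rangle .$$

Here $\tau$ ranges over the words with at most $m$ stars. Comparing coefficients of $Z$ gives an identity of the form (1). A general $W$ is the sum of $K=\binom Lm$ cyclic block diagonals, and each is handled in the same way after permuting the row blocks of $X$.

*Counting.* There are $n_d=\binom L{m-d}9^{L-m+d}$ words $\tau$ with $m-d$ stars. Each has a checksum with $\binom{L-m+d}d\le L^d$ entries. We have $Kn_0=N^2$ and

$$\frac{n_d}{n_{d-1}}=\frac{9(m-d+1)}{L-m+d}\le\rho .$$

Now (2) follows from $\sum_{d\ge0}\rho^d\le1+2\rho$ and $\sum_{d\ge0}d\rho^d\le4\rho$. $\blacksquare$

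The factors $\beta_\tau(X)$ in (1) are integers, and our aim is to turn them into bits. A *scheme* of order $N$ and width $D$ is an identity

$$WX=\sum_{t\in T}\alpha_t(W)\,\phi_t(X)\,\Gamma_t\qquad(W\in\mathbb R^{N\times N},\ X\in\{0,1\}^{N\times D})\tag{6}$$

with the following properties:

- Each $\alpha_t$ is a checksum.
- The functions $\phi_t$ take values in $\{0,1\}$, and one Boolean circuit with at most $c_0|T|N$ gates computes all of them.
- Each $\Gamma_t$ is an integer matrix with entries of absolute value at most $N^2$.

The absolute constant $c_0$ is fixed in the next proof. The *rate* and *growth* of the scheme are

$$R=\frac{|T|}{N^2},\qquad G=\frac1{N^2}\sum_{t\in T}\log|\alpha_t|.$$

The *trivial scheme* has $N=1$ and one term for each column, so $R=D$ and $G=0$. Setting columns of $X$ to zero turns any scheme into one of smaller width with the same $N$, $R$ and $G$.

**Lemma 4.3.** *Let $m,L,\rho$ be as in Lemma 4.2. From a scheme of width $2L$ with parameters $N',R',G'$, one obtains a scheme of width $4^m$ with*

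$$N\le4^LN',\qquad R\le(1+2\rho)R',\qquad G\le(1+2\rho)G'+4\rho R'\log L.$$

*Proof.* Let $N_1$ be the order in Lemma 4.2 and put $N=N_1N'$. View $W$ as an $N_1\times N_1$ array of $N'\times N'$ blocks, and $X$ as an $N_1\times4^m$ array of vectors in $\{0,1\}^{N'}$. Since (1) is bilinear, it also holds for blocks:

$$WX=\sum_{\tau\in S}\gamma_\tau\otimes\big(\alpha_\tau(W)\beta_\tau(X)\big).$$

Now $\alpha_\tau(W)$ is an $N'\times N'$ matrix, and $\beta_\tau(X)$ is an integer vector whose entries have absolute value at most $3^L<2^{2L-1}$. Its two's complement expansion is

$$\beta_\tau(X)=X_\tau\boldsymbol\lambda,\qquad X_\tau\in\{0,1\}^{N'\times2L},\qquad \boldsymbol\lambda=(1,2,\dots,2^{2L-2},-2^{2L-1})^{\mathsf T}.$$

Apply the given scheme to each product $\alpha_\tau(W)X_\tau$. This yields (6) with $T=S\times T'$ and

$$\alpha_{\tau,t}(W)=\alpha'_t(\alpha_\tau(W)),\qquad \phi_{\tau,t}(X)=\phi'_t(X_\tau),\qquad \Gamma_{\tau,t}=\gamma_\tau\otimes(\Gamma'_t\boldsymbol\lambda).$$

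The form $\alpha_{\tau,t}$ is a checksum with $|\alpha_\tau||\alpha'_t|$ entries, so (2) gives the bounds on $R$ and $G$. The entries of $\Gamma_{\tau,t}$ are bounded by $4^L(N')^2\le N^2$, because $N_1\ge3^L$.

Each entry of $\beta_\tau(X)$ is a difference of two sums of at most $N_1$ bits. Its digits therefore cost at most $c_1N_1$ gates, for an absolute constant $c_1$. Set $c_0=2c_1$. All the functions $\phi_{\tau,t}$ together cost at most

$$|S|\,(c_1N+c_0|T'|N')\le|T|N\,(c_1+c_0/N_1)\le c_0|T|N$$

gates. $\blacksquare$

**Lemma 4.4.** *For every $D\ge2$ there is a scheme of width $D$ with $R+G=O(1)$ and $\log N=O(\log^2D)$.*

*Proof.* Fix an integer $m_*\ge16$ and let $m=\lceil\log_4D\rceil$. If $m<m_*$, use the trivial scheme. Otherwise put $L=m+9m^2$, so that $\rho=1/m$. Construct a scheme of width $2L$ recursively and apply Lemma 4.3.

Since $2L\le20m^2$, the next value of $m$ is at most $\log m+4\le m/2$. The recursion therefore stops, at some width $D_{\rm fin}<4^{m_*}$. The bounds $2L\le20m^2$ decrease geometrically, and their sum gives $\log N=O(\log^2D)$.

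Since $L\le m^3$, one step multiplies $R+G$ by at most

$$1+2\rho+4\rho\log L\le1+\frac{13\log m}m .$$

In increasing order, the values of $m$ at these steps are at least $m_*,2m_*,4m_*,\dots$. The function $(\log m)/m$ is decreasing in this range, so its sum over the steps is at most $2(1+\log m_*)/m_*$. Hence

$$R+G\le\kappa D_{\rm fin},\qquad \kappa=\exp\!\Big(\frac{26(1+\log m_*)}{m_*}\Big).\tag{7}$$

Taking $m_*=16$ proves the lemma. $\blacksquare$

*Proof of Theorem 4.1.* For bounded $n$, the value of $k$ is bounded too, and the bit-plane method suffices after enlarging $C$. So let $n$ be large, and put

$$m=\max\{1,\lceil\log_4k\rceil\},\qquad L=\lfloor(\log n)/12\rfloor .$$

As $m\le1+(\log n)/240$, we have $L\ge19m$ and $\rho=O((1+\log k)/\log n)$. Take the scheme of width $2L$ from Lemma 4.4, which has order $2^{O((\log\log n)^2)}$, and apply Lemma 4.3. The result is a scheme of width $k$ with

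$$N\le n^{1/6+o(1)},\qquad R=O(1),\qquad G=O\Big(1+\frac{\log k\cdot\log\log n}{\log n}\Big).\tag{8}$$

Let $s=\lceil n/N\rceil$ and pad with zeros to dimension $sN=(1+o(1))n$. Split $W$ into $N\times N$ blocks $W^{IJ}$, and split $\mathbf x$ and $\mathbf y=W\mathbf x$ accordingly. Let $X^J\in\{0,1\}^{N\times k}$ hold the binary digits of $\mathbf x^J$, and put $\mathbf g_t=\Gamma_t(1,2,\dots,2^{k-1})^{\mathsf T}$. By (6), the layer is computed in three stages:

$$\begin{aligned}
\text{encoding:}\quad&\phi_{t,J}=\phi_t(X^J),\\
\text{accumulation:}\quad&A_{t,I}=\sum_{J=1}^s\alpha_t(W^{IJ})\,\phi_{t,J},\\
\text{decoding:}\quad&\mathbf y^I=\sum_{t\in T}A_{t,I}\,\mathbf g_t .
\end{aligned}$$

Only the accumulation depends on $W$. There are $s^2$ blocks, but only $s$ encoders and $s$ decoders.

The entries of $\mathbf g_t$ are fixed integers of absolute value less than $2^\ell$, where $\ell=k+\lceil2\log N\rceil=O(n^{1/120})$. By Horner's rule on their binary digits, one decoder needs $O(N|T|\ell)=O(N^3\ell)$ additions and subtractions.

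*Part 1.* Since $\phi_{t,J}=\operatorname{sign}(\phi_{t,J})$, the accumulation is one layer of a sign program, with $|T|s^2=R(sN)^2=O(n^2)$ terms. Each encoder, including the extraction of the digits of $\mathbf x^J$, is a sign program of size $O(N^3\ell)$. So is each decoder. After layering, their total size is

$$O\big(s(N^3\ell)^2\big)=O(nN^5\ell^2)\le n^{1+5/6+1/60+o(1)}=o(n^2).$$

All encoders have the same depth, as do all decoders, so the three stages form a layered program. Lemma 3.1 turns it into the required network.

*Part 2.* Let $E(W)$ list the numbers $\alpha_t(W^{IJ})$, using $b_t=b+\lceil\log|\alpha_t|\rceil$ bits for each. Since $\lceil\log r\rceil\le2\log r$ for positive integers $r$, (8) gives

$$\sum_tb_t\le(bR+2G)N^2=O(b^*N^2).\tag{9}$$

AND gates and an adder tree compute $A_{t,I}$ with $O(sb_t)$ gates. The accumulation therefore costs $O(s^2\sum_tb_t)=O(b^*n^2)$.

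The encoders cost $O(s|T|N)=O(nN^2)$ gates. The decoders may work modulo $2^{b+k+\lceil\log n\rceil}$, which exceeds every entry of $\mathbf y$. They cost $O(nN^2\ell(b+k+\log n))$ gates. Both quantities are $O(bn^{3/2})$.

*Part 3.* Keep the encoders and decoders. For each $t$, split the fixed $s\times s$ matrix $(\alpha_t(W^{IJ}))_{I,J}$ into $b_t$ bit planes. We multiply each plane by the bit vector $(\phi_{t,J})_J$ as in [12].

Divide its rows into groups of at most $r=\lfloor\frac12\log s\rfloor$. Within a group, the columns fall into at most $2^r$ classes according to their pattern. Count the ones of the input vector in each class, using $O(s)$ gates in all. Each output of the group is a sum of some of these counts, and these sums cost $O(r2^r\log s)=O(s)$ further gates. One plane therefore costs $O(s^2/\log s)$ gates.

Combine the planes from the least significant to the most significant. Each addition involves only $O(\log s)$ unsettled bits, so this takes $O(sb_t\log s)$ gates for each $t$. Since $\log s=\Theta(\log n)$, (9) bounds the whole accumulation by $O(b^*n^2/\log n)$. $\blacksquare$

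### 4.2 Computational Efficiency

**Corollary 4.5.** *Consider a fully connected classical network of any depth, with real weights and biases, inputs in $B_k$, activation $\mathrm{ReLU}_k$, and all layer widths at least $\max\{4,k^{120}\}$. If it has $w$ weights, then a multiplication-free additive network of size $O(w)$ computes exactly the same function.*

*Proof.* Tile an $M\times d$ weight matrix by at most $4Md/n^2$ square blocks of order $n=\min\{M,d\}$. Apply part 1 to each block. The resulting networks have equal depth. Sum their outputs, add the biases, and apply $\mathrm{ReLU}_k$. By Section 3, the last step has layered size $O(k^2)=O(d)$ per neuron. The layer thus costs $O(Md)$, and the layers compose. $\blacksquare$

The construction does not hide work in long numbers. For $b$-bit weights, every value in the sign program of part 1 is an integer of $O(b+k+\log n)$ bits.

The checksums also need little memory. Fix $\delta>0$ and suppose $\log k=o(\log n/\log\log n)$. Then, for large $n$, part 2 holds with a string $E(W)$ of at most $(1+\delta)bn^2$ bits, with $C$ depending only on $\delta$.

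To see this, note that the trivial scheme at the end of the recursion uses every checksum $D_{\rm fin}$ times, while it need be stored only once. The scheme of Lemma 4.4 has $R\ge D_{\rm fin}$ by (2), so (7) gives $G\le(\kappa-1)D_{\rm fin}$. In the final application of Lemma 4.3 we have $\rho\log L=o(1)$. By (9), the storage is at most $(3\kappa-2+o(1))bn^2$ bits, and $\kappa\to1$ as $m_*\to\infty$.

### 4.3 Optimality

Call an operation $\circ:B_k\times B_b\to\mathbb Z$ *faithful* if the $2^b$ functions $x\mapsto x\circ w-0\circ w$ are distinct. Its layer computes $y_i=\sum_jx_j\circ W_{ij}$. The product and the ef-operator are faithful. So are $|x-w|$ when $b\le k$, and XNOR when $b=k=1$.

**Proposition 4.6.**

1. *If the entries of $W\in\mathbb R^{n\times n}$ are algebraically independent over $\mathbb Q$, every additive network computing $W\mathbf x$ on $B_k^n$ has size at least $n^2/2$, even with arbitrary scaling coefficients.*
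2. *The layer of any faithful operation needs at least $bn^2/2$ gates with stored weights. If $b,k\le n$, it needs $\Omega(bn^2/\log n)$ gates for some hard-wired $W$.*
3. *If the entries of $\mathbf w\in\mathbb R^n$ are algebraically independent, every additive network that computes $\langle\mathbf w,\mathbf x\rangle$ on $B_k^n$ with at most $\mu$ scaling coefficients different from 1 has size at least $(n-\mu)k/\log3$.*

*Proof.* (1) On integer inputs, all outputs lie in the field generated by the parameters. A network of size $z$ has at most $2z$ parameters, and its outputs on the unit vectors are the entries of $W$. Comparing transcendence degrees gives $2z\ge n^2$.

(2) The differences $\mathbf y(xe_j)-\mathbf y(0)$ determine $W$, so there are $2^{bn^2}$ distinct layers. A circuit with $z$ gates reads at most $2z$ stored bits, which gives $2z\ge bn^2$. Hard-wired circuits with at most $z$ gates compute at most $2^{O(z\log(z+nk))}$ maps, which gives the second bound.

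(3) Let the size be $z$. Classify the points of $B_k^n$ by the signs of all inputs and pre-activations. There are at most $3^z$ classes. On each class the output has the form $\langle\mathbf v,\mathbf x\rangle+c$, where the entries of $\mathbf v$ lie in the field $\mathbb K$ generated by the scaling coefficients. This is because a connection weight affects the slope only through its sign.

For two points of one class we thus have $\langle\mathbf w,\mathbf x-\mathbf x'\rangle\in\mathbb K$. Linearly independent integer vectors give algebraically independent inner products with $\mathbf w$, while $\mathbb K$ has transcendence degree at most $\mu$. Each class therefore lies in an affine subspace of dimension at most $\mu$. Such a subspace projects injectively onto some set of at most $\mu$ coordinates, so it contains at most $2^{k\mu}$ points of $B_k^n$. Hence $3^z\ge2^{k(n-\mu)}$. $\blacksquare$

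The first two parts are standard dimension and counting arguments. They show that part 1 of Theorem 4.1 is optimal, and that parts 2 and 3 are optimal whenever $b^*=O(b)$, with $b\le n$ in part 3.

The third part shows that sharing between neurons is essential. Removing the multiplications from $n$ generic neurons separately costs $\Omega(kn^2)$, while removing them jointly costs $O(n^2)$.

## 5. Numerical Illustration

We report exact counts for the simplest case of the construction; no experiments were run. Take $m=1$ and $L=43$ in Lemma 4.2. The identity then has $1+9/L=52/43$ products per weight. Each $\beta_\tau$ has at most $6(L-1)=252$ terms, because only words with one inner letter contribute.

Apply it to the four base-$2^r$ digits of the activations, where $r=\lceil k/4\rceil$. Each $\beta_\tau$ ranges over an interval of length less than $2^{r+8}$. After a constant offset, which is absorbed in the bias, one step shortens the activations from $k$ to $\lceil k/4\rceil+8$ bits. Repeating this step and finishing with bit planes gives the following counts for the accumulation stage, rounded up.

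| Successive activation lengths | Sign-controlled additions per weight | Bit-plane method |
|---|---|---|
| 32 → 16 | 19.4 | 32 |
| 64 → 24 → 14 | 20.5 | 64 |
| 256 → 72 → 26 → 15 | 26.6 | 256 |
| 1024 → 264 → 74 → 27 → 15 | 32.1 | 1024 |

The counts still grow slowly because $L$ is fixed here, whereas Lemma 4.4 lets it grow with $k$. A single step already uses blocks of order $43\cdot3^{42}\approx4.7\cdot10^{21}$, so the construction as it stands is not a hardware proposal.

## 6. Conclusion

We have shown that wide classical layers can be computed exactly by multiplication-free additive networks of the same order of size. We have also determined their Boolean complexity, with stored and with hard-wired weights. In the ranges considered, neither replacing the product nor shortening the activations can save more than a constant factor.

Our measures count connections and gates. They do not account for wire length or switching activity, which also affect energy. It remains open whether the saving can be realized at practical widths, whether $(1+o(1))b$ binary products per weight suffice, and whether linear size is possible without precomputed checksums.
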